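# A SHORT PROOF OF SMOOTHING BIAS IN DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoker (1991) showed that kernel smoothing with a small bandwidth strictly lowers the integrated absolute derivative of a smooth univariate density with finitely many modes. His proof locates every extremum of the smoothed density. We give a proof that uses only the triangle inequality and Fubini's theorem: near a mode, positive and negative slopes cancel. It applies at every bandwidth. It also covers multivariate densities that have an integrable gradient and a strict local maximum.

We then shorten the proof of Stoker's companion theorem, on symmetric densities whose score is increasing and convex to the left of the mode. When the bandwidth is small or the kernel is unimodal, the bias in the score is downward at every point, and his third derivative condition is unnecessary.

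KEYWORDS: Kernel; Density derivative; Score; Bias; Total variation

## 1. Introduction

An estimator built from local averages blurs the function it is meant to recover. Asymptotic theory usually removes the blur by sending the bandwidth to zero, but any actual estimate is computed with a positive bandwidth. It is therefore useful to know which errors persist when the bandwidth is held fixed.

Stoker (1991, 1993) identified one such error.[1] Given a random sample $x_1,\ldots,x_N$ from a density $f$ on $\mathbb R^k$, the kernel estimator

$$(1.1)\qquad \hat f(x)=N^{-1}\sum_{i=1}^N \mathcal K_h(x-x_i),\qquad \mathcal K_h(t)=h^{-k}\mathcal K(t/h),$$

has expectation $\phi_h=\mathcal K_h*f$. His main result, Theorem 2.1, concerns a twice continuously differentiable univariate density with finitely many local extrema, and a symmetric kernel that is positive on $(-1,1)$ and zero elsewhere. It states that

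$$(1.2)\qquad \int|\phi_h'(x)|\,dx<\int|f'(x)|\,dx$$

for all $h$ up to a bound $h_0$. The proof rests on a four-part lemma. The sign of $f''$ near each extremum determines $h_0$, each extremum of $f$ is matched with a unique extremum of $\phi_h$, and their heights are compared. Both sides of (1.2) are then evaluated as alternating sums. Stoker expected the inequality to hold for larger bandwidths and in several dimensions, but did not prove this. We know of no other published proof of his theorem.

This paper proves (1.2) without finding any extremum of $\phi_h$, and without $f''$ or $h_0$. The tools are classical. The weak form of (1.2) is Young's $L^1$ inequality (Folland 1999, Chapter 8). It is routinely applied to gradients, as in Carneiro, Finder and Sousa (2015), and is a form of the data processing inequality for total variation, as in Hore and Barber (2026). It is also standard in the theory of Markov operators that $L^1$ norm is lost exactly when the images of the positive and negative parts of a function overlap (Lasota and Mackey 1994, Chapter 3). Our observation is that a single mode of $f$ forces this overlap at every bandwidth. The strict inequality then takes only a few sentences more than the weak one. We prove both directly, and use none of these results or Stoker's lemma.

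Section 2 treats derivatives, Section 3 treats scores, and Section 4 concludes. Complete proofs appear in the Appendix.

## 2. Cancellation and the Bias in Derivatives

### 2.1 Assumptions

We use three conditions.

**Assumption 2.1:** The density $f$ is continuous on $\mathbb R^k$, has convex support $S_f$, and vanishes on the boundary of $S_f$. It is continuously differentiable on $\operatorname{int}(S_f)$. Elsewhere we set $f'=0$.

**Assumption 2.2:** The kernel $\mathcal K$ is a probability density that is positive on a nonempty open set $U$.

**Assumption 2.3:** The dimension is $k=1$, and the local extrema of $f$ in $\operatorname{int}(S_f)$ are $m_1<b_1<m_2<\cdots<b_{d-1}<m_d$, with maxima at the $m_j$ and minima at the $b_j$.

The hypotheses of Stoker's theorem imply all three, with $U=(-1,1)$.[2] We do not need the kernel to be symmetric, differentiable or compactly supported.

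### 2.2 The Univariate Result

The slope of $\phi_h$ is a weighted average of the slopes of $f$, so that

$$(2.1)\qquad |\phi_h'(x)|=\left|\int\mathcal K_h(x-y)f'(y)\,dy\right|\le\int\mathcal K_h(x-y)\,|f'(y)|\,dy .$$

The right side integrates to $\int|f'|$. When the averaging window contains a mode, slopes of both signs enter the average and (2.1) is strict. This is the whole argument for the following theorem.

**Theorem 2.1:** Under Assumptions 2.1–2.3, for every $h>0$,

$$(2.2)\qquad \int_{-\infty}^{\infty}|\phi_h'(x)|\,dx<\int_{-\infty}^{\infty}|f'(x)|\,dx<\infty .$$

This contains Stoker's Theorem 2.1, whatever the value of $h_0$.[3] It makes no difference whether smoothing moves, merges or creates modes.

The same reasoning shows when strictness can fail. Take $k=1$, let Assumption 2.1 hold with $f'$ integrable, and let $\mathcal K$ be positive exactly on $(-1,1)$. Then (2.1) is strict precisely when $(x-h,x+h)$ meets both of the open sets $\{f'>0\}$ and $\{f'<0\}$. Such $x$ form an open set, which is nonempty exactly when the two sets are less than $2h$ apart. Hence the two integrals in (2.2) are equal if and only if these sets are at least $2h$ apart. This happens, for instance, when $f$ rises to a flat top of width $2h$ and then falls.

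### 2.3 Several Dimensions

Since the argument needs only one mode of $f$, it carries over to $\mathbb R^k$. Write $\partial_j=\partial/\partial x_j$, and let $\|\cdot\|$ be the Euclidean norm.[4]

**Theorem 2.2:** Under Assumptions 2.1 and 2.2, suppose that $\int\|f'\|<\infty$ and that $f$ has a strict local maximum. Then for every $h>0$ and $j=1,\ldots,k$,

$$(2.3)\qquad \int|\partial_j\phi_h|\,dx<\int|\partial_j f|\,dx,\qquad \int\|\phi_h'\|\,dx<\int\|f'\|\,dx .$$

## 3. Pointwise Bias in Scores

Return to $k=1$, and let $\ell=-f'/f$ and $\lambda_h=-\phi_h'/\phi_h$. With the bandwidth fixed, the kernel score estimator measures $\lambda_h$ in place of $\ell$. Stoker's Theorem 4.1 gives $E|\lambda_h(x)|<E|\ell(x)|$, with both expectations taken under $f$. He assumes a symmetric unimodal density, a score that is increasing and convex to the left of the mode, $h\le h_0$, and an inequality involving $f'''$. He also suggests that the comparison may hold pointwise. It does, and the condition on $f'''$ can be dropped.

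**Theorem 3.1:** Let $\mathcal K$ be a symmetric density that is positive on $(-1,1)$ and zero elsewhere, and let $h>0$. Suppose that

i) $f$ is a positive, continuously differentiable density on $\mathbb R$, symmetric about $m$;

ii) $\ell$ is nondecreasing and convex on $(-\infty,m]$;

iii) either $f$ is concave on $[m-2h,m+2h]$, or $\mathcal K$ is nonincreasing on $[0,\infty)$.

Then $|\lambda_h(x)|\le|\ell(x)|$ for all $x$, with strict inequality when $0<|x-m|<h$. Consequently,

$$(3.1)\qquad E|\lambda_h(x)|<E|\ell(x)|<\infty .$$

Stoker's $h_0$ is chosen so that $f''<0$ on $(m-2h_0,m+2h_0)$. Thus $h\le h_0$ gives the first alternative in (iii), and Theorem 3.1 contains his result.[5]

The proof pairs the points $x-t$ and $x+t$, a device taken from Stoker. He combines it with convexity of the score when the window lies on one side of the mode, and turns to $f'''$ when the window straddles the mode. We note that, because $\ell$ is odd about $m$, one midpoint inequality covers both cases.

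## 4. Conclusion

The downward bias in density derivatives comes from averaging slopes of opposite sign. Once this is recognized, the shape of the smoothed density is irrelevant, and the result holds at all bandwidths and, under the conditions of Theorem 2.2, in all dimensions. The score is a ratio, and our result for it still relies on symmetry and a shape restriction. We have not addressed how far those conditions can be relaxed.

## Appendix: Proofs of Theorems

**Proof of Theorem 2.1:** A continuous function is monotone on any open interval where it has no local extremum. So $f$ is monotone on each of the $2d$ intervals into which its extrema divide the line. This gives $\int|f'|\le2\sum_j f(m_j)<\infty$ and $f(x)=\int_{-\infty}^x f'$. By Fubini's theorem, $\phi_h(x)=\int_{-\infty}^x\mathcal K_h*f'$. Hence, for almost every $x$,

$$(*)\qquad |\phi_h'(x)|=\left|\int\mathcal K_h(x-y)f'(y)\,dy\right|\le\int\mathcal K_h(x-y)\,|f'(y)|\,dy<\infty .$$

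Since $f$ rises to $m_1$ and then falls, $f'$ takes each sign on a set of positive measure in every neighborhood of $m_1$. For $x$ in the open set $m_1+hU$, the weight $\mathcal K_h(x-y)$ is positive for all $y$ near $m_1$. The triangle inequality in $(*)$ is therefore strict for almost every such $x$. Integrating over $x$,

$$\int|\phi_h'(x)|\,dx<\iint\mathcal K_h(x-y)\,|f'(y)|\,dx\,dy=\int|f'(y)|\,dy .$$

QED Theorem 2.1.

**Proof of Theorem 2.2:** A line parallel to the $j$th axis meets $\operatorname{int}(S_f)$ in a possibly empty open interval, and $f$ vanishes on the rest of the line. On almost every such line $\partial_j f$ is integrable, so $f$ is absolutely continuous there. Thus $\partial_j f$ is the weak derivative of $f$, and Fubini's theorem gives $\partial_j\phi_h=\mathcal K_h*\partial_j f$.

Let $m$ be a strict local maximum. Then $f(m)>0$, so $m\in\operatorname{int}(S_f)$. By the mean value theorem along the $j$th direction, $\partial_j f$ takes both signs arbitrarily near $m$, and by continuity it does so on open sets. The proof of Theorem 2.1 from $(*)$ onward now applies, with $\partial_j f$ in place of $f'$ and $m$ in place of $m_1$.

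For the second inequality, use $(*)$ with the Euclidean norm. Equality in the triangle inequality requires the integrand to lie almost everywhere on one ray from the origin. For $x\in m+hU$ this is impossible, because its first coordinate takes both signs. Integrate as before. QED Theorem 2.2.

**Proof of Theorem 3.1:** Take $m=0$. Then $\ell$ is odd, nondecreasing, and concave on $[0,\infty)$. It is positive on $(0,\infty)$, since otherwise these properties would make $\ell$ identically zero and $f$ constant. So $f$ is strictly decreasing in $|x|$. Both scores are odd, so it suffices to consider $x>0$.

For every $t>0$,

$$(**)\qquad \ell(x-t)+\ell(x+t)\le2\ell(x).$$

For $t\le x$ this is concavity. For $t>x$, oddness and concavity show that the left side is $\ell(t+x)-\ell(t-x)\le\ell(2x)-\ell(0)\le2\ell(x)$.

Write $f_\pm=f(x\pm t)$ and $\ell_\pm=\ell(x\pm t)$. Since $f_->f_+$ and $\ell_-\le\ell_+$, inequality $(**)$ gives

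$$f_-\ell_-+f_+\ell_+\le\tfrac12(\ell_-+\ell_+)(f_-+f_+)\le\ell(x)(f_-+f_+).$$

The first step is strict for $t>x$, where $\ell_-<0<\ell_+$. Multiply by $\mathcal K_h(t)$ and integrate over $0<t<h$. By symmetry of the kernel, the result is $-\phi_h'(x)\le\ell(x)\phi_h(x)$. Thus $\lambda_h(x)\le\ell(x)$, strictly if $x<h$.

It remains to show that $\lambda_h(x)\ge0$. Under the first alternative in (iii), $f_-\ell_-+f_+\ell_+$ is nonnegative for all $0<t<h$. For $t\le x$ both terms are nonnegative, and for $x<t<h$ the sum is $f'(t-x)-f'(t+x)\ge0$, by concavity of $f$. Integrating against $\mathcal K_h(t)$ gives $-\phi_h'(x)\ge0$. Under the second alternative,

$$\phi_h'(x)=\int_0^\infty[\mathcal K_h(x-y)-\mathcal K_h(x+y)]\,f'(y)\,dy\le0,$$

because $|x-y|\le x+y$.[6]

Finally, $E|\ell(x)|=\int|f'|=2f(0)<\infty$, so integrating the pointwise inequality against $f$ yields (3.1). QED Theorem 3.1.

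## Notes

[1] Theorem numbers and descriptions of proofs refer to the 1991 working paper. We have not compared it with the text of the 1993 journal version.

[2] As in Stoker's proof, $f$ is understood to vanish continuously at the boundary of its support, and extrema are counted inside the support. Our proof uses Assumption 2.3 only to ensure that $f$ is monotone between the listed points and that $m_1$ is a strict local maximum.

[3] Stoker's construction of a positive $h_0$ needs $f''$ to keep one sign near each extremum, which his assumptions do not guarantee. If $f'(x)=-x^3[2+\sin(1/x)]$ near zero, then $f$ is twice continuously differentiable there and has a strict maximum at zero, but $f''$ takes both signs in every neighborhood of zero. Theorem 2.1 covers this case as well.

[4] For a general kernel, derivatives of $\phi_h$ are taken almost everywhere when $k=1$, and in the weak sense when $k>1$. They agree with the ordinary derivatives whenever $\phi_h$ is continuously differentiable.

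[5] Positivity of $f$ is implicit in Stoker's hypothesis that $\ell$ is defined on $(-\infty,m]$. It would follow even if (ii) were imposed only inside the support. At a finite endpoint $\ln f$ would tend to $-\infty$, whereas (ii) and symmetry keep its derivative bounded on bounded intervals.

[6] This step is the usual proof of Wintner's (1938) theorem that a convolution of symmetric unimodal densities is unimodal.
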